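# Exact Asymptotic Trade-off Between Error and Scenarios in Piecewise Linearization for Multivariate First-Order Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order loss function is commonly linearized by partitioning the range of the random data and replacing each cell with its conditional mean. For a scalar random variable, Takazawa bounded the number of cells needed for error $\epsilon$ on an interval of width $W$. He observed numerically that this number is close to $\frac1{2\sqrt2}\sqrt{W/\epsilon}$.

This study determines the exact asymptotic trade-off in every dimension $d$, for every distribution with a finite moment of some order greater than one. One partition must serve all convex losses whose slopes lie in a convex body $K$. We prove that the least error with $n$ cells is
$$\Big[c_d\,|K|^{1/d}\Big(\int p^{d/(d+1)}\Big)^{(d+1)/d}+o(1)\Big]\,n^{-2/d},$$
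where $p$ is the density of the absolutely continuous part of the distribution. The constants satisfy $c_1=1/8$, $c_2=7/(18\sqrt3)$ and $c_d\sim d/(2\pi e)$. The optimum is attained asymptotically by cells shaped by an optimal transport map. If arbitrary scenarios and errors of both signs are allowed, the limiting constant is exactly halved.

## 1. Introduction

Many costs in stochastic optimization have the form
$$\ell_X(s)=\mathbb E\Big[\max_{1\le j\le k}\,(a_j\cdot s+y_j\cdot X+b_j)\Big],\tag{1}$$
where $s$ is a decision and $X$ is a random vector in $\mathbb R^d$. For $d=1$ and $k=2$, these are the first-order loss functions of inventory control. In general, they include the expected recourse costs of two-stage linear programs with complete recourse and a random right-hand side. The slopes $y_j$ are then dual prices, and a convex body $K$ containing them is often known in advance.

Given a partition of $\mathbb R^d$ into $n$ cells, let $\tilde X$ be the conditional mean of $X$ on its cell. Then $\ell_{\tilde X}$ is a piecewise linear lower bound on $\ell_X$, described by $n$ scenarios. For $d=1$, this is the method of Rossi et al. (2014). Takazawa (2023) asked how the required $n$ can be computed before the model is solved. He proved bounds of order $\sqrt{W/\epsilon}$ and proposed $\frac1{2\sqrt2}\sqrt{W/\epsilon}$ as a practical estimate.

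We answer this question for random vectors, exactly as $\epsilon\to0$. The results are as follows.

1. Let $n(\epsilon)$ be the least number of cells giving error at most $\epsilon$ for all functions (1) with slopes in $K$. Then
$$\lim_{\epsilon\to0}\epsilon^{d/2}\,n(\epsilon)=c_d^{d/2}\,|K|^{1/2}\Big(\int p^{d/(d+1)}\Big)^{(d+1)/2}.\tag{2}$$
If $X$ lies in a set of volume $W$, Hölder's inequality bounds the right side by $c_d^{d/2}\sqrt{|K|W}$, with equality for the uniform distribution. For $d=1$ and $K=[0,1]$, this is Takazawa's estimate.

2. The best distribution with $n$ atoms, produced by any method, has asymptotically half the absolute error of the best partition.

3. We compute $c_d$ for $d\le2$ and find its asymptotics as $d\to\infty$. For bounded $X$, we also determine the limiting distribution of optimal scenarios.

Earlier work can be grouped by the class of integrands that the scenarios must serve.

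The first group treats one known function. Exact asymptotics for a smooth convex curve or body are due to McClure and Vitale (1975) and Gruber (1993). Quadratic quantization and dual quantization (Pagès and Wilbertz, 2018) also belong here. Our problem in dimension one reduces to approximating the single function $\mathbb E[(X-s)^+]$, so (2) is classical for smooth scalar densities. This reduction is not available for $d\ge2$.

The second group treats all Lipschitz integrands and leads to scenario reduction in the Wasserstein distance (see Pflug and Pichler, 2026). Zador's theorem gives its exact asymptotics (Zador, 1982; Graf and Luschgy, 2000). Since convexity is not used, this guarantee needs order $\epsilon^{-d}$ scenarios.

The third group treats convex integrands. Katscher et al. (1996) obtained the order $n^{-2/d}$ for integration over a cube. Lemaire et al. (2020) obtained the order $n^{-2}$ for optimal scalar quantizers. Kleiner et al. (2024) and Bourne et al. (2026) describe the geometry of the distributions $\tilde X$. We know of no earlier exact asymptotic formula for this class when $d\ge2$.

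The difficulty is that the loss is chosen after the partition. It can move its curvature to any region, turn it in any direction, or concentrate it in kinks through the scenarios. The error is therefore not a sum of local errors, as it is in Zador's theorem. For the upper bound, we choose cell shapes for which moving curvature gains nothing. For the lower bound, we pass to a dual coupling, which can be localized.

Several tools are borrowed. We use the transport duality of Gozlan et al. (2017) and the blow-up method of Fonseca and Müller (1992). Pairing a positive matrix field with the Hessian of a transport potential follows Serre (2018).

## 2. Research Setting and Outline

### 2.1 Scope and Setting

> **Input.** A random vector $X$ in $\mathbb R^d$ with law $\mu$, a compact convex set $K\subset\mathbb R^d$ with nonempty interior, and an integer $n$.
>
> **Task.** Choose a Borel partition $\mathcal P$ with at most $n$ cells, and set $\tilde X=\mathbb E[X\mid\mathcal P]$.
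>
> **Evaluation.** The error $\sup_{f\in\mathcal F_K}\big(\mathbb Ef(X)-\mathbb Ef(\tilde X)\big)$, where $\mathcal F_K$ consists of the convex functions on $\mathbb R^d$ whose subgradients all lie in $K$.

Let $e_n(\mu)$ be the infimum of this error over all such partitions. Each $f\in\mathcal F_K$ is an increasing limit of finite maxima of affine functions with slopes in $K$. Hence the error is also the worst error over the functions (1).

For $d=1$ and $K=[0,1]$, it suffices to test the functions $(x-s)^+$, which gives Takazawa's criterion. If $\mu$ has a density on a compact convex set, the cells may be taken convex without increasing the error (Kleiner et al., 2024, Proposition 3).

Write $\mu=p\,dx+\mu_s$ with $\mu_s$ singular, and put
$$\Theta=\int p^{d/(d+1)}dx,\qquad E_*=c_d\,|K|^{1/d}\,\Theta^{(d+1)/d}.$$
The constant $c_d$ depends only on $d$ and is given in Definition 3.2.

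**Theorem 2.1.** *If $\mathbb E|X|^r<\infty$ for some $r>1$, then $\lim_{n\to\infty}n^{2/d}e_n(\mu)=E_*$.*

Since $e_n$ is nonincreasing in $n$, this is equivalent to (2).

**Theorem 2.2.** *Suppose in addition that $0\in\operatorname{int}K$. Let $\hat e_n(\mu)$ be the infimum of $\sup_{f\in\mathcal F_K}|\int f\,d\mu-\int f\,d\nu|$ over all probability measures $\nu$ supported on at most $n$ points. Then $\lim_{n\to\infty}n^{2/d}\hat e_n(\mu)=E_*/2$.*

**Theorem 2.3.** *We have $c_1=1/8$ and $c_2=7/(18\sqrt3)$. Moreover, $0<c_d<\infty$ for all $d$, and $c_d\sim d/(2\pi e)$ as $d\to\infty$.*

For example, a normal distribution with covariance $V$ has
$$E_*=c_d|K|^{1/d}\sqrt{2\pi}\,(1+1/d)^{(d+1)/2}(\det V)^{1/(2d)}.$$

### 2.2 Structure of the Paper

Section 3 analyzes periodic partitions and defines $c_d$. Sections 4 and 5 prove the upper and lower bounds of Theorem 2.1. Section 6 proves Theorem 2.2, and Section 7 proves Theorem 2.3. Two auxiliary lemmas are proved in the appendix.

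### 2.3 Notation and Assumptions

We write $|S|$ for the volume of a set $S$, $B$ for the closed unit ball, and $\omega_d=|B|$. For square matrices, $A:A'=\sum_{j,k}A_{jk}A'_{jk}$, and $\preceq$ is the semidefinite order. The cofactor matrix is $\operatorname{cof}A$, which equals $(\det A)A^{-1}$ for $A\succ0$. The letter $C$ denotes constants that may change from line to line.

Translating $K$ does not change $e_n$, so we assume $0\in\operatorname{int}K$. The support function $\sigma_K(u)=\max_{y\in K}y\cdot u$ is then comparable to $|u|$. Every $f\in\mathcal F_K$ satisfies $f(x)-f(x')\le\sigma_K(x-x')$.

We fix $r>1$ and put $m(\mu)=\int(1+|x|)^r\,d\mu$. By Hölder's inequality, $m(\mu)<\infty$ implies $\Theta<\infty$.

## 3. Analysis of Approximation Error

### 3.1 Basic Estimates

For a finite measure $\mu$ with barycenter $z$, define
$$J(\mu,f)=\int f\,d\mu-\mu(\mathbb R^d)f(z),\qquad G(\mu,\mathcal P,f)=\sum_{P\in\mathcal P}J(\mu|_P,f),$$
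with $J(0,f)=0$. This extends the definition of $e_n$ to finite measures.

The gap $J$ is linear in $f$ and vanishes on affine functions. For convex $f$,
$$J(\mu,f)=\min\Big\{\int(f-l)\,d\mu:\ l\text{ affine},\ l\le f\Big\}.$$
Thus $J$ is nonnegative and nondecreasing in $\mu$. In particular, for every Borel set $S$,
$$e_n(\mu|_S)\le e_n(\mu),\qquad e_{n+n'}(\mu)\le e_n(\mu|_S)+e_{n'}(\mu|_{S^c}).\tag{3}$$

The next estimate disposes of tails, singular parts and small remainders. It plays the role of Pierce's lemma in quantization and is proved in Appendix A.1.

**Lemma 3.1.** *If $K\subseteq LB$ and $m(\mu)<\infty$, then $e_n(\mu)\le C_{d,r}\,L\,m(\mu)\,n^{-2/d}$ for all $n\ge1$. If $\mu$ is also singular, then $n^{2/d}e_n(\mu)\to0$.*

### 3.2 Periodic Partitions

**Definition 3.2.** A *pattern* $\mathcal T=(T_1,\dots,T_N)$ is a family of bounded Borel sets of positive volume whose $\mathbb Z^d$-translates partition $\mathbb R^d$ up to null sets. For $A\succeq0$, a function $F$ is *$A$-admissible* if it is convex and $F(x)-\frac12x^\top Ax$ is $\mathbb Z^d$-periodic. Set
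$$\Phi_{\mathcal T}(A)=\sup_{F\ A\text{-admissible}}\ \sum_{i=1}^NJ(dx|_{T_i},F),\qquad 
c_d=\inf_{\mathcal T,\ A\succ0}\frac{N^{2/d}\,\Phi_{\mathcal T}(A)}{(\det A)^{1/d}}.$$

Let $\mathbf e_j$ be the coordinate vectors. Comparing $F(x\pm\mathbf e_j)$ with $F(x)$ shows that an $A$-admissible function satisfies
$$|y_j-(Ax)_j|\le A_{jj}/2\qquad\text{for all }y\in\partial F(x).\tag{4}$$
Hence $\Phi_{\mathcal T}$ is finite. The following lemma transfers a bound for admissible functions to arbitrary convex functions.

**Lemma 3.3.** *Let $c>c_d$, $\Sigma\succ0$ and $0\le\chi\in C_c^\infty(\mathbb R^d)$. There are partitions $\mathcal P_h$ of $\operatorname{supp}\chi$, for $h>0$, with*
$$\limsup_{h\to0}h^d\,\#\mathcal P_h\le(c/d)^{d/2}(\det\Sigma)^{-1/2}\,|\operatorname{supp}\chi|.$$
*Whenever convex functions $f_h$ converge locally uniformly to $f$ along a sequence $h\to0$, these partitions satisfy*
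$$\limsup h^{-2}G(\chi\,dx,\mathcal P_h,f_h)\le\Sigma:\int fD^2\chi\,dx.$$

*Proof.* Choose $\mathcal T$ and $A_0\succ0$ with $N^{2/d}\Phi_{\mathcal T}(A_0)\le c(\det A_0)^{1/d}$. The function $\Phi_{\mathcal T}$ is positively homogeneous and superadditive, hence concave. A supergradient $\Sigma_0$ at $A_0$ satisfies
$$\Phi_{\mathcal T}(A)\le\Sigma_0:A\quad(A\succeq0),\qquad\Phi_{\mathcal T}(A_0)=\Sigma_0:A_0.$$
Testing with the quadratic itself gives $\Phi_{\mathcal T}(A)>0$ for $A\ne0$, so $\Sigma_0\succ0$. The inequality of arithmetic and geometric means gives $d(\det\Sigma_0\det A_0)^{1/d}\le\Sigma_0:A_0$. Therefore $N\sqrt{\det\Sigma_0}\le(c/d)^{d/2}$.

Choose a matrix $\Lambda$ with $\Lambda\Sigma_0\Lambda^\top=\Sigma$. Let $\mathcal P_h$ be induced by the sets $h\Lambda(T_i+v)$, $v\in\mathbb Z^d$. There are $Nh^{-d}/|\det\Lambda|$ such sets per unit volume, which gives the count.

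For the error bound, the substitution $x=\Lambda x'$ reduces us to $\Lambda=I$ and $\Sigma=\Sigma_0$. Let $\bar\chi=\chi+\eta\chi_0$, where $\eta>0$ and $0\le\chi_0\in C_c^\infty$ equals one near $\operatorname{supp}\chi$. For small $h$, we have $\chi\le\bar\chi(hv)$ on every set $h(T_i+v)$. Monotonicity and linearity of $J$ give
$$h^{-2}G(\chi\,dx,\mathcal P_h,f_h)\le\sum_iJ(dx|_{T_i},F_h),\qquad F_h(x)=h^{d-2}\sum_{v\in\mathbb Z^d}\bar\chi(hv)f_h(hx+hv).$$

Write $\Delta_jF(x)=F(x+\mathbf e_j)-F(x)$. Summation by parts and convergence of Riemann sums show that, locally uniformly,
$$\Delta_j\Delta_kF_h\to A_{jk},\qquad\text{where }A=\int fD^2\bar\chi\,dx\succeq0.$$
Subtract a supporting affine function, so that $F_h\ge F_h(0)=0$. For each integer $i$, the number $F_h(i\mathbf e_j)+F_h(-i\mathbf e_j)$ is a fixed sum of second differences, and so is bounded as $h\to0$. By convexity, the $F_h$ are locally bounded. Every subsequence therefore has a further subsequence converging locally uniformly to a convex $F$ with $\Delta_j\Delta_kF=A_{jk}$.

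The function $g_k=\Delta_k(F-\frac12x^\top Ax)$ is periodic. For each integer $i$, the function $F+ig_k$ differs from $F(\cdot+i\mathbf e_k)$ by an affine function, so it is convex. Letting $i\to\pm\infty$ shows that $g_k$ is affine, and hence constant.

Thus $F$ is $A$-admissible after subtraction of a linear function. Its gap is at most $\Phi_{\mathcal T}(A)\le\Sigma_0:A$. Letting $\eta\to0$ completes the proof. ∎

### 3.3 The Transport Potential

We use the theorem of Brenier (1991) and McCann (1995, 1997). An absolutely continuous probability measure $\rho\,dx$ can be pushed to any probability measure by the gradient of a convex function $\varphi$. If the target is uniform on $K$, then $\det H=|K|\rho$ holds $\rho$-almost everywhere. Here $H$ is the density of the absolutely continuous part of the distributional Hessian of $\varphi$. We may take $\varphi\in\mathcal F_K$, by replacing it with $\sup_{y\in K}(x\cdot y-\varphi^*(y))$.

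When $\Theta>0$, we apply this to $\rho=p^{d/(d+1)}/\Theta$. Mollifying $\varphi$ gives smooth functions $\psi_k\in\mathcal F_K$ with
$$D^2\psi_k\to H\ \text{ a.e.},\qquad\det H=|K|\rho\ \text{ a.e. on }\{p>0\}.\tag{5}$$

The gradient of a smooth convex function $u$ is injective on the set where $D^2u\succ0$. Hence
$$\int_S\det D^2u\,dx\le|\nabla u(S)|.\tag{6}$$

**Lemma 3.4.** *Let $0<\eta<1$, and let $\psi,f\in\mathcal F_K$ be smooth. If $\int\det D^2\psi\ge(1-\eta^2)|K|$, then*
$$\int\operatorname{cof}D^2\psi:D^2f\,dx\le(d+2^d\eta)|K|.$$

*Proof.* For positive semidefinite matrices, $\det(A+\eta A')\ge\det A+\eta\operatorname{cof}A:A'$. The gradient of $\psi+\eta f$ lies in $(1+\eta)K$. By (6), the integral is at most $|K|\big((1+\eta)^d-1+\eta^2\big)/\eta$, which gives the claim. ∎

## 4. Partition Construction and the Upper Bound

**Proposition 4.1.** *If $m(\mu)<\infty$, then $\limsup_n n^{2/d}e_n(\mu)\le E_*$.*

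*Proof.* The case $\Theta=0$ is covered by Lemma 3.1. Otherwise, put $\mu_a=p\,dx$ and $b=(\Theta/|K|)^{(d+1)/d}$. By (5), $p=b(\det H)^{(d+1)/d}$ almost everywhere on $\{p>0\}$. Fix $c>c_d$, $0<\eta<1/4$ and $\delta>0$. The partition is built in four steps.

*Step 1: choose the potential.* Take $\psi=\psi_k$ and set $q=(1+\eta)b(\det D^2\psi)^{(d+1)/d}$. By Fatou's lemma and dominated convergence, we can choose $k$ so that
$$\int\det D^2\psi\ge(1-\eta^2)|K|,\qquad m(\mu_a|_{\{p>q\}})\le\delta.$$

*Step 2: choose the cell shapes.* On the open set $\{q>0\}$, define $\Sigma=(\det D^2\psi)^{-1/d}(D^2\psi)^{-1}$. Then
$$(\det\Sigma)^{-1/2}=\det D^2\psi,\qquad q\,\Sigma=(1+\eta)\,b\operatorname{cof}D^2\psi.\tag{7}$$
Choose finitely many disjoint closed cubes $Q_j\subset\{q>0\}$ and constant matrices $\Sigma_j$ with $\Sigma_j\preceq\Sigma\preceq(1+\eta)\Sigma_j$ on $Q_j$. Choose smooth cutoffs $0\le\zeta_j\le1$ supported in $Q_j$. Since $\Sigma$ is continuous, this can be done so that the set
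$$S=\{p\le q\}\cap\bigcup_j\{\zeta_j=1\}$$
satisfies $m(\mu_a|_{S^c})\le2\delta$. With $\chi_j=\zeta_jq$, we have $\mu_a|_S\le\sum_j\chi_j\,dx$.

*Step 3: place the patterns.* Define $h$ by
$$h^{-d}\big((1+\eta)c/d\big)^{d/2}|K|=(1-3\eta)n.$$
Partition $S\cap Q_j$ by Lemma 3.3 with the data $c,\Sigma_j,\chi_j$. By (6) and (7),
$$\sum_j|Q_j|(\det\Sigma_j)^{-1/2}\le(1+\eta)^{d/2}|K|.$$
Hence this step uses at most $(1-3\eta+o(1))n$ cells.

*Step 4: treat the remainder.* Remove a Lebesgue null set carrying $\mu_s$. Partition it with $\lfloor\eta n\rfloor$ cells by Lemma 3.1, and do the same for $\mu_a|_{S^c}$. For large $n$, the total number of cells is at most $n$.

To bound the error from Step 3, take any sequence $f_n\in\mathcal F_K$ with $f_n(0)=0$. Each subsequence has a further subsequence converging locally uniformly to some $f\in\mathcal F_K$. By Lemma 3.3, the upper limit of the gap divided by $h^2$ is then at most $\sum_j\Sigma_j:\int fD^2\chi_j$. For smooth $f$, (7) and Lemma 3.4 give
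$$\sum_j\Sigma_j:\int fD^2\chi_j=\int\sum_j\chi_j\,\Sigma_j:D^2f\le(1+\eta)\,b\,(d+2^d\eta)|K|.$$
Mollification extends the bound on the left side to all $f\in\mathcal F_K$. Consequently,
$$\limsup_n n^{2/d}e_n(\mu)\le\frac{(1+\eta)^2(1+2^d\eta/d)}{(1-3\eta)^{2/d}}\;c\,b\,|K|^{1+2/d}+C\delta\eta^{-2/d}.$$
Let $\delta\to0$, then $\eta\to0$ and $c\to c_d$. The right side tends to $c_d\,b\,|K|^{1+2/d}=E_*$. ∎

## 5. Lower Bound on the Error

By (3), restriction to large balls, and homogeneity in $\mu$, it suffices to treat probability measures with bounded support and $\Theta>0$. The following proposition therefore completes Theorem 2.1.

**Proposition 5.1.** *Let $\mu$ have bounded support and $\Theta>0$. Let $\mathcal P_n$ have at most $n$ cells and error $\epsilon_n$, and suppose that $n^{2/d}\epsilon_n\to E<\infty$ along a sequence of $n$. Then $E\ge E_*$. If $E=E_*$, the conditional means $z_{n,i}$ of the cells satisfy*
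$$\frac1n\sum_i\delta_{z_{n,i}}\longrightarrow\frac{p^{d/(d+1)}}{\Theta}\,dx\qquad\text{weakly}.$$

### 5.1 A Dual Coupling and Its Limit

We need a form of the duality of Gozlan et al. (2017). A proof is included in Appendix A.2.

**Lemma 5.2.** *Let $Y,Y'$ be integrable random vectors, one of which takes finitely many values. They have a coupling with*
$$\mathbb E\,\sigma_K\big(Y-\mathbb E[Y'\mid Y]\big)\le\sup_{f\in\mathcal F_K}\big(\mathbb Ef(Y)-\mathbb Ef(Y')\big).$$

Put $h=n^{-1/d}$ and $Z=\mathbb E[X\mid\mathcal P_n]$. Lemma 5.2 gives a second vector $Z'$ with the same law as $Z$, such that
$$U=X-\mathbb E[Z'\mid X]\quad\text{satisfies}\quad\mathbb E\,\sigma_K(U)\le\epsilon_n.$$
Let $\xi=Z'-Z$. Then $\mathbb E[\xi\mid Z]=-\mathbb E[U\mid Z]$ and $\mathbb E|U|\le Ch^2$. Since $\mathbb E|Z|^2=\mathbb E|Z'|^2\ge\mathbb E|X-U|^2$, we also have
$$\mathbb E|\xi|^2=2\,\mathbb E[Z\cdot U]\le Ch^2,\qquad\mathbb E|X-Z|^2\le2\,\mathbb E[X\cdot U]\le Ch^2.\tag{8}$$

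Consider the measures
$$\alpha_n=h^d\sum_i\delta_{z_{n,i}},\qquad\beta_n=h^{-2}\,\mathbb E\big[|U|\,\delta_Z\big],\qquad\gamma_n=h^{-2}\,\mathbb E\big[|\xi|^2\,\delta_{(Z,Z',\xi/|\xi|)}\big].$$
The last one is a measure on triples $(z,z',w)$ with $|w|=1$. All three have bounded mass and live on fixed compact sets. Passing to a subsequence, we assume that they converge weakly to $\alpha,\beta,\gamma$.

Let $a$ be the density of the absolutely continuous part of $\alpha$, so that $\int a\le1$. Let $M\succeq0$ be the density of the absolutely continuous part of the matrix measure
$$S\mapsto\int_{\{z=z'\in S\}}ww^\top\,d\gamma,$$
and let $\gamma_s$ be the trace of its singular part.

**Lemma 5.3.** *With $H$ as in (5), $\frac12\int M:H\,dx\le E$.*

*Proof.* For smooth $\psi\in\mathcal F_K$, apply Taylor's formula to the identity $\mathbb E\psi(Z')=\mathbb E\psi(Z)$. This gives
$$\int\!\!\int_0^1(1-t)\,w^\top D^2\psi\big(z+t(z'-z)\big)w\,dt\,d\gamma_n=h^{-2}\,\mathbb E[\nabla\psi(Z)\cdot U]\le h^{-2}\epsilon_n.$$
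The integrand is continuous and nonnegative. Passing to the limit and keeping only the absolutely continuous part on the diagonal gives $\frac12\int M:D^2\psi\le E$. Now take $\psi=\psi_k$ and use Fatou's lemma. ∎

### 5.2 Localization

Let $Q=[-\frac12,\frac12]^d$. For a point $x_0$, put $Q_\tau=x_0+\tau Q$ and
$$k_\tau(z,z')=\min\Big(1,\frac{\tau}{|z-z'|}\Big)\big(1_{Q_\tau}(z)+1_{Q_\tau}(z')\big).$$
Call $x_0$ *regular* if it is a Lebesgue point of $p$ and $M$ and, as $\tau\to0$,
$$\alpha(Q_\tau)=(a(x_0)+o(1))\tau^d,\qquad\tau\beta(Q_\tau)+\gamma_s(Q_\tau)+\int_{\{z\ne z'\}}k_\tau\,d\gamma=o(\tau^d).\tag{9}$$

Almost every point is regular. For all terms except the integral, this is the differentiation theorem for measures. For the integral, let $\lambda_j$ be the sum of the $z$- and $z'$-marginals of $\gamma$ restricted to $0<|z-z'|\le1/j$. Let $\lambda$ be the same sum without restriction. The integral is at most $\lambda_j(Q_\tau)+j\tau\lambda(Q_\tau)$. The measures $\lambda_j$ decrease to zero, so their derivatives decrease to zero almost everywhere. Letting $\tau\to0$ and then $j\to\infty$ proves the claim.

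**Lemma 5.4.** *Let $x_0$ be regular. Fix $A\succ0$, $L>0$ and $\chi\in C_c^\infty(\operatorname{int}Q)$ with $0\le\chi\le1$. Let $\mathcal G$ be the set of convex $L$-Lipschitz functions $F$ with $F(0)=0$ and $\int FD^2\chi\preceq A$. Write*
$$F_\tau(x)=\tau^2F\big((x-x_0)/\tau\big),\qquad\chi_\tau(x)=\chi\big((x-x_0)/\tau\big).$$
*Then*
$$\limsup_{\tau\to0}\ \limsup_{n\to\infty}\ \sup_{F\in\mathcal G}\ \frac{\mathbb E\big[\chi_\tau(Z)\big(F_\tau(X)-F_\tau(Z)\big)\big]}{h^2\tau^d}\le\frac12M(x_0):A.$$

*Proof.* Constants in this proof depend only on $d$, $L$ and $\chi$. For $f=F_\tau$, define
$$\begin{aligned}\Xi_f(z,z')&=f(z)\nabla\chi_\tau(z)\cdot(z'-z)-\big[\chi_\tau(z')-\chi_\tau(z)\big]f(z')\\
&=-f(z)\big[\chi_\tau(z')-\chi_\tau(z)-\nabla\chi_\tau(z)\cdot(z'-z)\big]-\big[\chi_\tau(z')-\chi_\tau(z)\big]\big[f(z')-f(z)\big].\end{aligned}$$
The function $f$ is $L\tau$-Lipschitz and vanishes at $x_0$. Using the first expression when $|z-z'|>\tau$, and the second otherwise, we obtain
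$$|\Xi_f(z,z')|\le C\,|z-z'|^2\,k_\tau(z,z').\tag{10}$$

Jensen's inequality gives $f(X)\le\mathbb E[f(Z')\mid X]+L\tau|U|$. Since $Z$ and $Z'$ have the same law,
$$\mathbb E\big[\chi_\tau(Z)(f(Z')-f(Z))\big]=\mathbb E\,\Xi_f(Z,Z')+\mathbb E\big[f(Z)\nabla\chi_\tau(Z)\cdot U\big].$$
Together these imply
$$h^{-2}\,\mathbb E\big[\chi_\tau(Z)(f(X)-f(Z))\big]\le\int\frac{\Xi_f(z,z')}{|z-z'|^2}\,d\gamma_n+C\tau\beta_n(Q_\tau).\tag{11}$$

Fix $\tau$. Choose a subsequence and functions $f_n=(F_n)_\tau$, with $F_n\in\mathcal G$, that attain the inner upper limit. By compactness of $\mathcal G$, we may assume $f_n\to f=F_\tau$ locally uniformly, with $F\in\mathcal G$.

Suppose that points $(z_n,z_n',w_n)\in\operatorname{supp}\gamma_n$ converge to $(z,z,w)$, and that $f$ is differentiable at $z$. All subgradients of $f_n$ at $z_n$ and $z_n'$ then converge to $\nabla f(z)$. The second expression for $\Xi$ gives
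$$\frac{\Xi_{f_n}(z_n,z_n')}{|z_n-z_n'|^2}\to w^\top\Gamma(z)w,\qquad\text{where }\ \Gamma=-\tfrac12fD^2\chi_\tau-\nabla\chi_\tau\nabla f^\top.$$
At every other limit point, (10) bounds the upper limit by $Ck_\tau$, because $k_\tau$ is upper semicontinuous.

Normalize the $\gamma_n$, represent their convergence by almost surely convergent variables (Skorokhod's theorem), and apply Fatou's lemma. The case $\gamma=0$ is immediate from (10). Since $f$ is differentiable almost everywhere, the upper limit of (11) is at most
$$\int\Gamma:M\,dx+C\Big(\gamma_s(Q_\tau)+\int_{\{z\ne z'\}}k_\tau\,d\gamma+\tau\beta(Q_\tau)\Big).$$

The second term is $o(\tau^d)$ by (9). The field $\Gamma$ is bounded by $C$ and supported in $Q_\tau$. Replacing $M$ by $M(x_0)$ therefore costs $o(\tau^d)$, uniformly in $F$. Finally, integration by parts gives
$$\int\Gamma\,dx=\tfrac12\int fD^2\chi_\tau\,dx\preceq\tfrac12\tau^dA.$$
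Since $M(x_0)\succeq0$, the lemma follows. ∎

### 5.3 Extraction of a Pattern

**Lemma 5.5.** *At every regular point $x_0$, and for every $A\succ0$,*
$$c_d\,p(x_0)(\det A)^{1/d}\le\tfrac12\,a(x_0)^{2/d}\,M(x_0):A.$$

*Proof.* We may assume $p(x_0)>0$. Fix $0<\eta<1$. Choose $\chi$ as in Lemma 5.4, equal to one on an open set $O$ with $|Q\setminus O|\le\eta$. Put $O_\tau=x_0+\tau O$.

For each cell of $\mathcal P_n$ whose conditional mean lies in $O_\tau$, take its intersection with $Q_\tau\cap\{p\ge(1-\eta)p(x_0)\}$. Rescale these intersections to subsets of $Q$, and call them the *main cells*.

For small fixed $\tau$ and large $n$, the rest of $Q$ has volume at most $2\eta$. Indeed, the set $\{p<(1-\eta)p(x_0)\}$ has density zero at $x_0$. Also, $\mathbb P(X\in O_\tau,\ Z\notin O_\tau)\to0$ by (8), because $O_\tau$ is open.

Partition this rest into at most $\lceil\eta^{d/4}(\tau/h)^d\rceil$ cells by Lemma 3.1, applied to Lebesgue measure and the slope set $B$. For every convex $L$-Lipschitz function, their total gap is at most $CL\sqrt\eta\,(h/\tau)^2$. After discarding null cells, we have a pattern $\mathcal T$ that partitions $Q$ and has
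$$N\le(\tau/h)^d\big(a(x_0)+\eta^{d/4}+o(1)\big)$$
cells. Here and below, $o(1)$ refers to letting $n\to\infty$ and then $\tau\to0$.

Let $F$ be $A$-admissible with $F(0)=0$. If $F$ is smooth, then
$$\int FD^2\chi=\int\chi D^2F\preceq\int_QD^2F=A.$$
The inequality $\int FD^2\chi\preceq A$ follows in general by mollification. By (4), the subgradients of $F$ on $Q$ are bounded by some $L$ depending only on $A$. The supremum of the supporting planes at points of $Q$ therefore belongs to $\mathcal G$ and agrees with $F$ on $Q$. Replacing $F$ by it does not change the gaps on subsets of $Q$.

By monotonicity and nonnegativity of $J$,
$$(1-\eta)p(x_0)\,\tau^{d+2}\sum_{T\text{ main}}J(dx|_T,F)\le\mathbb E\big[\chi_\tau(Z)\big(F_\tau(X)-F_\tau(Z)\big)\big].$$
Lemma 5.4 now gives
$$\Phi_{\mathcal T}(A)\le(h/\tau)^2\Big(\frac{M(x_0):A}{2(1-\eta)p(x_0)}+CL\sqrt\eta+o(1)\Big).$$
Insert the bounds on $N$ and $\Phi_{\mathcal T}(A)$ into $c_d(\det A)^{1/d}\le N^{2/d}\Phi_{\mathcal T}(A)$. Then let $n\to\infty$, $\tau\to0$ and $\eta\to0$, in this order. ∎

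*Proof of Proposition 5.1.* Put $u=\frac12M:H$, so that $\int u\le E$ by Lemma 5.3. Apply Lemma 5.5 with $A=H(x_0)$ at almost every point of $\{p>0\}$. By (5), it reads
$$E_*\,\rho^{(d+2)/d}\le a^{2/d}u\qquad\text{a.e.}\tag{12}$$
Raise this to the power $d/(d+2)$ and integrate. Hölder's inequality gives
$$E_*^{d/(d+2)}\le\Big(\int a\Big)^{2/(d+2)}\Big(\int u\Big)^{d/(d+2)}\le E^{d/(d+2)}.$$

Suppose that $E=E_*$. This number is positive, since $c_d>0$ (Section 7). Equality then forces $\int a=1$ and $u=E_*a$. By (12), $\rho\le a$, and hence $\alpha=\rho\,dx$. This holds for every subsequential limit of $\alpha_n$, which proves the last assertion. ∎

## 6. Arbitrary Scenario Sets

We deduce Theorem 2.2 from Theorem 2.1 by two comparisons.

*Lower bound.* Let $Y$ take at most $n$ values and have absolute error $\epsilon$ over $\mathcal F_K$. Couple it with $Y'=X$ by Lemma 5.2. For every $f\in\mathcal F_K$,
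$$\mathbb Ef(X)-\mathbb Ef(\mathbb E[X\mid Y])\le\mathbb Ef(X)-\mathbb Ef(Y)+\mathbb E\,\sigma_K(Y-\mathbb E[X\mid Y])\le2\epsilon.$$
The left side is $\sum_iJ(\mu_i,f)$, where $\mu=\sum_i\mu_i$ is the decomposition according to the value of $Y$. Replacing each $\mu_i$ by its absolutely continuous part cannot increase this sum.

For finitely many atomless finite signed measures, any finite measurable partition of unity can be replaced by a partition into sets with the same integrals (Dvoretzky et al., 1951). Apply this to $p\,dx$ and $x_jp\,dx$, $1\le j\le d$. Masses and barycenters are preserved, so
$$e_n(p\,dx)\le2\,\hat e_n(\mu).\tag{13}$$

*Upper bound.* Fix $\eta>0$, and inscribe a sufficiently fine polytope in $\{\sigma_K\le1\}$, with vertices $u_1,\dots,u_k$ on the boundary. Then every vector $u$ has a measurable representation
$$u=\sum_jt_j(u)u_j,\qquad t_j(u)\ge0,\qquad\sum_jt_j(u)\le(1+\eta)\sigma_K(u).$$

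Take a partition with at most $n$ cells and error $\epsilon$. Define $Z,Z',U$ as in Section 5.1, which requires only integrability of $X$. Put $\bar t_j=\mathbb E\,t_j(U)$. Then $\sum_j\bar t_ju_j=\mathbb EU=0$ and $\sum_j\bar t_j\le(1+\eta)\epsilon$. For $R>0$ and $f\in\mathcal F_K$ with $f(0)=0$, it follows that
$$0\le\Psi_R(f):=\sum_j\bar t_j\frac{f(Ru_j)}R\le(1+\eta)\epsilon.$$

Let $g(f)=\mathbb Ef(X)-\mathbb Ef(Z)$, and choose $y(X)\in\partial f(X)$ measurably. By convexity,
$$0\le g(f)\le\mathbb E[f(X)-f(X-U)]\le\mathbb E[y(X)\cdot U],$$
$$y(X)\cdot u_j\le\frac{f(X+Ru_j)-f(X)}R\le\frac{f(Ru_j)}R+C\min\Big(1,\frac{|X|}R\Big).$$
Dominated convergence gives $0\le g(f)\le\Psi_R(f)+o(1)$ as $R\to\infty$, uniformly in $f$. For large $R$, define the probability measure
$$\nu=\Big(1-\sum_j\frac{\bar t_j}{2R}\Big)\operatorname{Law}(Z)+\sum_j\frac{\bar t_j}{2R}\,\delta_{Ru_j}.$$
Then $\int f\,d(\mu-\nu)=g(f)-\frac12\Psi_R(f)+o(1)$, whose absolute value is at most $\frac12(1+\eta)\epsilon+o(1)$. Therefore
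$$\hat e_{n+k}(\mu)\le\tfrac12(1+\eta)\,e_n(\mu).\tag{14}$$
Since $k$ does not depend on $n$, Theorem 2.2 follows from (13), (14) and Theorem 2.1. ∎

## 7. Values of the Constant

We now prove Theorem 2.3. In Definition 3.2, change variables by the multiple of $A^{1/2}$ that has determinant $N$. The pattern becomes a lattice-periodic partition with one cell per unit volume. The ratio defining $c_d$ becomes the largest gap per unit volume over convex $F$ for which $F-\frac12|x|^2$ is periodic.

Let $\mathcal Z$ be the set of barycenters of all cells. It is periodic and has density at most one. Define
$$d_{\mathcal Z}(x)=\min_{z\in\mathcal Z}|x-z|^2,\qquad
D_{\mathcal Z}(x)=\min\Big\{\sum_zt_z|x-z|^2:\ t_z\ge0,\ \sum_zt_z=1,\ \sum_zt_zz=x\Big\}.$$
The function $F_{\mathcal Z}=\frac12(|x|^2+D_{\mathcal Z})$ is the largest convex function agreeing with $\frac12|x|^2$ on $\mathcal Z$. It is affine on the Delaunay cells, and $D_{\mathcal Z}$ is periodic. Testing with $F_{\mathcal Z}$ shows that the ratio is at least
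$$\tfrac12\big(\langle d_{\mathcal Z}\rangle+\langle D_{\mathcal Z}\rangle\big),\tag{15}$$
where the brackets denote averages over a period.

For the pattern consisting of the Voronoi cell of a lattice $\mathcal Z$, the ratio equals (15). Indeed, the cell has barycenter $0$, and every competing $F$ with $F(0)=0$ satisfies $F\le F_{\mathcal Z}$.

**Dimension one.** Between consecutive points at distance $l$, the integrals of $d_{\mathcal Z}$ and $D_{\mathcal Z}$ are $l^3/12$ and $l^3/6$. The mean distance is at least one. Hence (15) is at least $1/8$, with equality for $\mathcal Z=\mathbb Z$.

**Dimension two.** By the moment theorem of Fejes Tóth (1953), $\langle d_{\mathcal Z}\rangle$ is at least the second moment of a regular hexagon of unit area, which is $5/(18\sqrt3)$. On a Delaunay triangle $T$ with sides $l_1,l_2,l_3$, Weitzenböck's inequality gives
$$\int_TD_{\mathcal Z}=\frac{|T|}{12}(l_1^2+l_2^2+l_3^2)\ge\frac{|T|^2}{\sqrt3}.$$
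A periodic triangulation has two triangles per vertex, so their mean area is at least $1/2$. Thus $\langle D_{\mathcal Z}\rangle\ge1/(2\sqrt3)$. The hexagonal lattice attains both bounds, and
$$c_2=\frac12\Big(\frac5{18\sqrt3}+\frac1{2\sqrt3}\Big)=\frac7{18\sqrt3}.$$

**General dimension.** We have $D_{\mathcal Z}\ge d_{\mathcal Z}$. The points within distance $t$ of $\mathcal Z$ occupy a fraction at most $\omega_dt^d$ of space. Therefore
$$c_d\ge\int_0^\infty2t\,(1-\omega_dt^d)^+\,dt=\frac d{d+2}\,\omega_d^{-2/d}.$$
For a lattice of covering radius $R$, we have $d_{\mathcal Z}\le R^2$. On a Delaunay cell with circumcenter $o$ and circumradius $R'\le R$, we also have $D_{\mathcal Z}(x)=R'^2-|x-o|^2\le R^2$. Hence $c_d\le R^2$ for every lattice of covolume one. Rogers (1959) showed that such lattices exist with $\omega_dR^d\le d^{O(\log\log d)}$. It follows that $c_d\sim\omega_d^{-2/d}\sim d/(2\pi e)$. ∎

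## 8. Conclusions

To leading order, the number of scenarios needed to linearize all convex losses with slopes in $K$ depends on the data only through $|K|$ and $\int p^{d/(d+1)}$. Both can be evaluated before any optimization model is solved. For bounded data with $\Theta>0$, asymptotically optimal scenarios must be distributed in proportion to $p^{d/(d+1)}$. Asymptotically optimal cell shapes come from the map transporting that density to the uniform distribution on $K$.

The formula is asymptotic, and we have given neither a convergence rate nor an efficient algorithm. As with Zador's constant, the exact value of $c_d$ for $d\ge3$ remains open.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.1

The cells below are cut from ellipsoids defined by the Hessian of a log-Laplace transform. This draws on the entropic barrier of Bubeck and Eldan (2019) and on the ellipsoid coverings of Abdelkader and Mount (2018).

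We use one standard fact (see Kim and Samworth, 2016). Every upper semicontinuous log-concave density on $\mathbb R^d$ with mean zero and covariance $I$ is bounded by $Ce^{-|y|/C}$, where $C$ depends only on $d$. This has two consequences.

- Its maximum points lie in $CB$. Indeed, Chebyshev's inequality bounds its maximum value from below.
- There is $\kappa=\kappa_d\in(0,1]$ with the following property. After multiplication by $e^{v\cdot y}$ with $|v|\le\kappa$ and normalization, the mean lies in $B$ and the covariance lies between $I/2$ and $2I$.

**Lemma A.1.** *Let $\mu$ be a probability measure on a compact set $S\subseteq B$, and let $0<t\le1$. There is a partition of $S$ into at most $C_d\,t^{-d/2}|S+\sqrt tB|^{1/2}$ cells whose gap is at most $C_d\,t$ for every convex $1$-Lipschitz function.*

*Proof.* Let $g$ be a convex Lipschitz function whose gradient pushes the uniform distribution on $B$ to $\mu$. Let $\pi_x$ be the log-concave density on $B$ proportional to $e^{(x\cdot y-g(y))/t}$, with mean $\bar y_x$ and covariance $V_x$. Put
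$$\psi(x)=\tfrac12|x|^2+t\log\int_Be^{(x\cdot y-g(y))/t}\,dy.$$
Then $\nabla\psi(x)=x+\bar y_x$ and $H_x:=D^2\psi(x)=I+V_x/t$. Define
$$\mathcal E_x(s)=\{x':(x'-x)^\top H_x(x'-x)\le s^2\kappa^2t\},\qquad\mathcal E_x=\mathcal E_x(1).$$

For $x'\in\mathcal E_x$, the density $\pi_{x'}$ is an exponential tilt of $\pi_x$. The tilt has size at most $\kappa$ in coordinates where $V_x=I$. Hence
$$\tfrac12H_x\preceq H_{x'}\preceq2H_x,\tag{16}$$
and all maximum points of $\pi_{x'}$ lie in $\bar y_x+CV_x^{1/2}B$. Every $y\in B$ with $\nabla g(y)=x'$ is such a maximum point. Therefore
$$\mu(\mathcal E_x)\le C\sqrt{\det V_x}\le C\,|\mathcal E_x|\det H_x.\tag{17}$$

Choose a maximal family of points $x_i\in S$ for which the sets $\mathcal E_{x_i}(1/8)$ are disjoint. By (16) and the triangle inequality, the sets $\mathcal E_{x_i}(1/2)$ cover $S$. Assign each point of $S$ to the first of them that contains it.

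If $x\in\mathcal E_{x_i}$, then $\mathcal E_{x_i}\subseteq\mathcal E_x(3)$, and the two sets have comparable volumes. By disjointness of the smaller ellipsoids, each point lies in at most $C$ of the sets $\mathcal E_{x_i}$.

All the $\mathcal E_{x_i}$ lie in $S+\sqrt tB\subseteq2B$. The integral of $\sqrt{\det H_x}$ over each $\mathcal E_{x_i}(1/8)$ is at least $t^{d/2}/C$. By (6), $\int_{2B}\det H_x\,dx\le|3B|$. The Cauchy–Schwarz inequality now gives the stated number of cells.

For the gap, it suffices to consider smooth $f$. A smooth convex function $u\ge u(0)=0$ is subharmonic and satisfies $u(x)\le x\cdot\nabla u(x)$. Hence
$$\sup_{B/2}u\le C\int_{\partial B}u\le C\int_{\partial B}x\cdot\nabla u=C\int_B\operatorname{tr}D^2u.$$
Apply this to $f$ minus its tangent plane at $x_i$, in coordinates where $\mathcal E_{x_i}$ is the unit ball. By (16) and (17), the gap of the $i$th cell is at most
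$$C\,\frac{t\,\mu(\mathcal E_{x_i})}{|\mathcal E_{x_i}|}\int_{\mathcal E_{x_i}}H_{x_i}^{-1}:D^2f\le Ct\int_{\mathcal E_{x_i}}\operatorname{cof}D^2\psi:D^2f.$$
By bounded overlap and (6), the sum over $i$ is at most $Ct\int_{2B}\det D^2(\psi+f)\le Ct\,|4B|$. ∎

*Proof of Lemma 3.1.* We may take $L=1$. By Lemma A.1 and scaling, a measure $\mu$ on $RB$ satisfies
$$e_n(\mu)\le CR\,\mu(\mathbb R^d)\,n^{-2/d}$$
for every $n\ge1$. For bounded $n$, a single cell suffices.

For general $\mu$, let $S_0=B$ and $S_j=2^jB\setminus2^{j-1}B$. Then $\mu(S_j)\le C2^{-jr}m(\mu)$. Put $s=(r-1)d/4$ and
$$n_j=\lfloor(1-2^{-s})(n-1)2^{-js}\rfloor,$$
so that $\sum_jn_j\le n-1$. If $n_j\ge1$, partition $S_j$ into at most $n_j$ cells. The resulting error is at most $Cm(\mu)n^{-2/d}2^{-j(r-1)/2}$, which is summable in $j$.

Let $j_0$ be the first index with $n_{j_0}=0$, and merge all shells with $j\ge j_0$ into one cell. Its gap is at most twice its first absolute moment, and hence at most
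$$Cm(\mu)2^{-j_0(r-1)}\le Cm(\mu)n^{-4/d}.$$
This proves the first assertion.

If $\mu$ is singular, fix $\delta>0$ and choose a compact Lebesgue null set $S$ with $m(\mu|_{S^c})\le\delta$. Since $|S+\sqrt tB|\to0$ as $t\to0$, Lemma A.1 and scaling give $e_n(\mu|_S)=o(n^{-2/d})$. By (3) and the first assertion, $\limsup_nn^{2/d}e_n(\mu)\le C\delta$. Now let $\delta\to0$. ∎

### A.2 Proof of Lemma 5.2

For any coupling,
$$\mathbb E\,\sigma_K(Y-\mathbb E[Y'\mid Y])=\sup_y\mathbb E[y(Y)\cdot(Y-Y')],$$
where $y$ ranges over the Borel maps from $\mathbb R^d$ to $K$.

One marginal has finite support, so a coupling is described by finitely many conditional probabilities. These form a weak-star compact convex set in a finite product of $L^\infty$ spaces. The expectation is affine and continuous in the coupling. It is also affine in $y$ and continuous for uniform convergence. By the minimax theorem, the minimum over couplings and the supremum over $y$ can be exchanged.

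For fixed $y$, Kantorovich duality gives
$$\max_{\text{couplings}}\mathbb E[y(Y)\cdot Y']=\inf_{f\in\mathcal F_K}\big(\mathbb Ef^*(y(Y))+\mathbb Ef(Y')\big).$$
Potentials in $\mathcal F_K$ suffice because $y(Y)\in K$. Since $y(Y)\cdot Y-f^*(y(Y))\le f(Y)$, we conclude that
$$\min_{\text{couplings}}\mathbb E[y(Y)\cdot(Y-Y')]\le\sup_{f\in\mathcal F_K}\big(\mathbb Ef(Y)-\mathbb Ef(Y')\big).$$
Taking the supremum over $y$ proves the lemma. ∎
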